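\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lie}{Lie}
\setlist[enumerate]{label=(\roman*)}

\title{Event-Triggered Stabilization of Analytic Nonlinear Systems\\ with Unknown Bounded Sensing Delay and No Time Stamps}
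\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a nonlinear plant can be stabilized from delayed measurements without knowing when they were taken. We consider real-analytic, forward complete plants that, without delays, are globally stabilizable by piecewise-constant inputs with a dwell time. The full state is measured with an unknown bounded delay, common to all coordinates, that may otherwise vary arbitrarily. The actuation delay is time-varying and known up to a constant. We prove that if the Lie algebra of the plant has rank at least two at the origin, then a single event-triggered controller, which knows neither the sensing delay nor a bound on it, achieves global asymptotic stability. Its inter-event times have a positive lower bound on bounded sets of initial conditions. For plants with an exponentially unstable linearization the rank condition is also necessary: without it, every causal controller fails once the delay bound is large. When a bound is known, the design is semiglobally practically robust to disturbances and noise. Among stabilizable linear plants, we determine exactly those that tolerate every delay bound and, given the bound, make them globally exponentially input-to-state stable.
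\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that operates over a network receives measurements that are sampled, late, and sometimes out of order. Short delays can be ignored and treated as a perturbation. Long delays can be compensated for by integrating a model forward from the last measurement, but this requires the age of that measurement, and hence time stamps and synchronized clocks. It is natural to expect that a rapidly varying delay may be long or unknown, but not both. We show that, for the sensing delay of an analytic plant, this restriction disappears as soon as the plant can move in two independent directions.

\emph{Literature review:} Our starting point is the work of \citet{NTC20}, who combine event-triggered control \citep{Tab07} with predictor feedback \citep{KK12,BK13} and globally stabilize forward complete nonlinear plants under long time-varying delays. They require the actuation delay to be known in advance and the sensing delay to be known afterwards, through a time stamp on each sample. They regard this knowledge as the price of long delays, point out that the two delays play different roles in their assumptions, and leave the analysis of disturbances open. Without such knowledge, robustness arguments give upper limits on the delay or on its uncertainty \citep{MMD13,KK13}. For linear time-invariant controllers a limit is unavoidable when the plant has a nonzero pole in the closed right half-plane \citep{MM07}. Periodic and adaptive controllers can cope with long unknown delays that are constant \citep{GM14,BPK14}. Long unknown time-varying delays can be handled for linear plants whose unstable poles are all at the origin \citep{ZZ25}. Recently, \citet{ZFW26} obtained fixed-time input-to-state stabilization of nilpotent linear plants under unknown constant delays, and of the single integrator under unknown fast-varying measurement delays.

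The work closest to ours concerns clock offsets in linear systems. \citet{OWYH18} find a tight limit on the offset that any causal controller can tolerate for a scalar plant. They also show that there is no limit for a class of higher-order linear plants with two distinct poles, where finitely many measurements cancel the effect of the offset; see \citet{WOH17} for time-invariant designs. The contrast between first-order and higher-order plants is thus due to these authors. We identify its geometric cause and establish it globally for nonlinear plants. We are not aware of an earlier global stabilization result for a general class of unstable nonlinear plants under a sensing delay that is unknown, arbitrarily long, and arbitrarily varying.

Our construction borrows several known ideas: probing an analytic system before steering it \citep{Son81}, testing a finite list of controllers under supervision \citep{FB86}, adjusting a scale variable \citep{BL00}, and alternating action with waiting \citep{Ins06}.

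\emph{Statement of contributions:} We work with analytic, forward complete plants that are stabilizable with a dwell time in the absence of delays. The whole state is measured with one bounded delay, and the actuation delay is known up to a constant. Our first contribution is an event-triggered controller that achieves global asymptotic stability, without time stamps and without knowing a bound on the delay, whenever the Lie algebra of the plant has rank at least two at the origin (Theorem~\ref{thm:universal}). It exploits the fact that event-triggered inputs are piecewise constant. A sample taken while the input is held reveals the curve along which the state is moving, whatever the age of the sample. The curves before and after an input switch meet at the state at the time of the switch, and the controller chose that time itself. Our second contribution is a converse for all causal controllers, which makes the rank condition necessary and sufficient for plants with an exponentially unstable linearization (Theorem~\ref{thm:iff}). Our third contribution is robustness when a delay bound is known. It is semiglobal and practical in general (Theorem~\ref{thm:robust}), and global with linear gain for linear plants, which we classify completely (Theorem~\ref{thm:linear}). These are existence results: the constants come from compactness arguments, and we do not estimate them.

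\section{Preliminaries}\label{sec:prelims}

We write $|\cdot|$ for the Euclidean norm, $\ball_r$ for the closed ball of radius $r$ about the origin in any dimension, and $t_+=\max\{t,0\}$. The classes $\Kinf$ and $\KL$ have their usual meaning. We call $g:[0,\infty)^2\to[0,\infty)$ a \emph{decay bound} if $g(r,t)$ is nondecreasing in $r$ and nonincreasing in $t$, $g(r,0)\to0$ as $r\to0$, and $g(r,t)\to0$ as $t\to\infty$. Every decay bound is majorized by a $\KL$ function, for instance by $re^{-t}+\int_1^2\int_{t-1}^t g(\lambda r,s_+)\,ds\,d\lambda$.

Given a real-analytic map $f:\real^n\times\real^m\to\real^n$, consider the Lie algebra generated by the vector fields $f(\cdot,u)$, $u\in\real^m$. We denote by $\Lie(x)\subset\real^n$ the space of values of its elements at $x$. The flow $\Phi^u_t(x)$ of $f(\cdot,u)$ is analytic in $(t,x,u)$ on its open domain. We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
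\item\label{F:nagano} The space $\real^n$ is partitioned into connected immersed analytic submanifolds, called leaves, whose tangent space at each point $x$ is $\Lie(x)$. A solution of $\dot x=f(x,u)$ with piecewise-constant input stays in one leaf \citep{Nag66}.
\item\label{F:gab} If $Z\subset\real^p\times\real^q$ is compact and semianalytic (locally described by finitely many analytic equations and inequalities), then the number of connected components of $\{s\mid(z,s)\in Z\}$ is bounded uniformly in $z$ (\citealp{Gab68}; \citealp[Thm.~3.14]{BM88}).
\item\label{F:lsw} If $\dot x=f(x,u)$ is forward complete for measurable locally bounded inputs, then the set reachable in bounded time from a compact set, with inputs in a compact set, is bounded \citep[Prop.~5.1]{LSW96}.
\end{enumerate}

\section{Problem Statement}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t),u_p(t))+d(t),\qquad t\ge0,
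\end{equation}
where $x\in\real^n$, $u_p\in\real^m$, and the disturbance $d$ is measurable and locally bounded. The loop is closed through a network with the following features.
\begin{enumerate}[wide]
\item \textbf{Actuation delay:} The plant receives $u_p(t)=u(\phi(t))$, where $u$ is the output of the controller. The function $\phi$ is continuously differentiable, with $0\le t-\phi(t)\le M_0$ and $\dot\phi(t)\ge m_2>0$. A value sent at time $t$ takes effect at $\sigma(t)=\phi^{-1}(t)$. The controller knows $\sigma(t)-\sigma(0)$ for $t\ge0$, but not $\sigma(0)$. In particular, it need not know the value of a constant actuation delay. The initial input on $[\phi(0),0)$ is measurable and bounded, and we set $r_0=|x(0)|+\sup_{\phi(0)\le t<0}|u(t)|$.

\item \textbf{Sensing delay without time stamps:} From the arrival time $\bar t\ge0$ of the first sample on, the controller can read
\begin{equation}\label{eq:sensor}
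y(t)=x(\psi(t))+\nu(t),\qquad 0\le\psi(t)\le t,
\end{equation}
where $\nu$ is locally bounded noise, taken to be zero before $\bar t$. The function $\psi$ is never revealed and need not be continuous or monotone. If $y(t)$ is the last packet received, then \eqref{eq:sensor} covers irregular sampling, packet loss, and reordering. We call the delays \emph{$H$-admissible} if
\[
\sigma(\bar t)\le H\qquad\text{and}\qquad\sigma(t)-\psi(t)\le H\quad\text{for all }t\ge\bar t.
\]

\item \textbf{Event-triggered actuation:} The signal $u$ is constant between event times $t_k$ that the controller selects. A controller is \emph{causal} if it is a deterministic rule that determines $u$ on $[0,t]$ from the readings available up to time $t$.
\end{enumerate}
We measure the perturbations by $w(t)=\max\{|d(t)|,|\nu(\phi(t))|\}$.

\begin{assumption}\longthmtitle{Standing assumptions}\label{assum}
\begin{enumerate}
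\item\label{A:f} The map $f$ is real analytic, $f(0,0)=0$, and $\dot x=f(x,u)$ is forward complete for measurable locally bounded inputs.
\item\label{A:v} There are $\beta_0\in\KL$ and a positive nonincreasing function $\delta_0$ with the following property. For each $p\in\real^n$ there is a right-continuous input $v_p$, constant on consecutive intervals of length at least $\delta_0(|p|)$, such that the solution of $\dot x=f(x,v_p)$, $x(0)=p$, satisfies $|x(t)|+|v_p(t)|\le\beta_0(|p|,t)$ for all $t\ge0$.
\end{enumerate}
\end{assumption}

Part~\ref{A:v} says that event-triggered stabilization is possible when there are no delays. It holds under the hypotheses of \citet[Thm.~4.3]{NTC20}, namely a globally Lipschitz input-to-state stabilizing feedback whose Lyapunov gains satisfy a local Lipschitz condition. There one takes for $v_p$ the input generated by the delay-free event-triggered loop started at $p$, as in \citet{Tab07}. We require no regularity of $p\mapsto v_p$.

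\begin{problem}\longthmtitle{Event-Triggered Stabilization without Time Stamps}\label{problem}
Given $H>0$, find a causal controller, a function $\beta\in\KL$, and a positive nonincreasing function $\delta$ such that, when $w\equiv0$,
\begin{equation}\label{eq:gas}
|x(t)|+|u_p(t)|\le\beta(r_0,t),\qquad t\ge0,
\end{equation}
and $t_{k+1}-t_k\ge\delta(r_0)$ for all $k$, for every initial condition and all $H$-admissible delays.
\end{problem}

The answer depends on the \emph{rank condition}
\begin{equation}\label{eq:rank}
\dim\Lie(0)\ge2.
\end{equation}
Let $A=\partial_xf(0,0)$ and $B=\partial_uf(0,0)$. The space $\Lie(0)$ contains every $f(0,u)$. It also contains $Af(0,u)$, which is, up to sign, the bracket of $f(\cdot,0)$ and $f(\cdot,u)$ at the origin. Hence $\rank[B\ \ AB]\ge2$ implies \eqref{eq:rank}. In particular, \eqref{eq:rank} holds for every plant of order $n\ge2$ with a controllable linearization.

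\section{Event-Triggered Design and Analysis}\label{sec:design}

We first solve Problem~\ref{problem} for a known $H$, then remove the knowledge of $H$, and finally prove the converse. Assumption~\ref{assum} is in force throughout this section. In the design we round $H$ up to a positive integer.

\subsection{Reduction to a Single Delay}

Our controllers send $u=0$ until $\bar t$. Since they know $\sigma$ up to a constant, they can make each later input value last a prescribed time at the plant. We therefore label each reading and each decision by the time $\sigma(t)$ at which the decision takes effect. Except in Section~\ref{sec:converse}, we write $u$, $y$, $\nu$ for $u_p$, $y\circ\phi$, $\nu\circ\phi$ when describing and analyzing a design. With $a=\psi\circ\phi$ and $s_0=\sigma(\bar t)\le H$, the model becomes
\begin{equation}\label{eq:reduced}
\dot x=f(x,u)+d,\qquad y(t)=x(a(t))+\nu(t),\qquad (t-H)_+\le a(t)\le t\quad(t\ge s_0),
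\end{equation}
with $|u|\le r_0$ on $[0,s_0)$. An input value that lasts $\delta$ in \eqref{eq:reduced} corresponds to an inter-event time of at least $m_2\delta$. A \emph{rest} is an interval of length $H$ on which $u=0$. A reading at the end of a rest is a sample taken during that rest.

\begin{lemma}\longthmtitle{Growth over Bounded Intervals}\label{lem:growth}
There are $\alpha=\alpha_H\in\Kinf$ with $\alpha(r)\ge2r$ and, for each $r>0$, a number $\eps_0(r)\in(0,r]$ such that the following holds. If $|x(t_1)|\le2r$, $t_1\le t_2\le t_1+4H$, and $|u|\le r$, $|d|\le\eps_0(r)$ on $[t_1,t_2)$, then the solution exists on $[t_1,t_2]$ and satisfies $|x|\le\alpha(r)$ there.
\end{lemma}
\begin{proof}
For $d=0$, let $g(r)$ be the supremum of $|x|$ over all such solutions. It is finite by \ref{F:lsw} and nondecreasing. It tends to zero with $r$ by Gronwall's inequality, because $f(0,0)=0$. Choose $\alpha\in\Kinf$ with $\alpha(r)\ge g(r)+r$. By Gronwall's inequality again, a sufficiently small $d$ changes each of these solutions by at most $r$.
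\end{proof}

Starting the lemma at the instant $a(t')$ gives a form that we use repeatedly. For $t'\le t\le t'+3H$,
\begin{equation}\label{eq:G}
\left.\begin{aligned}&|y(t')|\le r,\quad |u|\le r\text{ on }[t'-H,t),\\ &w\le\eps_0(r)\text{ on }[t'-H,t]\end{aligned}\right\}
\ \Longrightarrow\ |x|\le\alpha(r)\text{ on }[t',t].
\end{equation}

\subsection{Locating the State with One Input Switch}

Shift time so that a rest ends at $0$, and apply a constant input $b$, the \emph{probe}, on $[0,H)$. Without perturbations, the readings $y(0)=z$ and $y(H)=z'$ confine $x(0)$ to the set
\[
C(z,z',b)=\big\{\Phi^0_s(z)\ \big|\ s\in[0,H],\ \Phi^b_{s'}(\Phi^0_s(z))=z'\text{ for some }s'\in[0,H]\big\}.
\]
We show that a small probe makes this set finite, with a uniform bound on its size, and that the resulting information survives perturbations.

\begin{proposition}\longthmtitle{Finitely Many Candidate States}\label{prop:probe}
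Suppose that \eqref{eq:rank} holds. There is a nondecreasing, positive integer-valued function $N$ such that, for all $\rho,\eta>0$, there exist $\eps_1>0$, a map $b:\ball_\rho\to\ball_\rho$, and a map $\Lambda$ from $\ball_\rho\times\real^n$ to subsets of $\ball_{\alpha(\rho)}$ with at most $N(\rho)$ elements, with the following property. If in \eqref{eq:reduced} a rest ends at $0$, $|y(0)|\le\rho$, $u=b(y(0))$ on $[0,H)$, and $w\le\eps_1$ on $[-H,H]$, then $x(0)$ is within $\eta$ of a point of $\Lambda(y(0),y(H))$.
\end{proposition}
\begin{proof}
\emph{Step 1: The rank is at least two everywhere.} Two vector fields that are independent at the origin are independent nearby. The input $v_z$ steers any $z$ into that neighborhood without leaving the leaf of $z$. By \ref{F:nagano}, $\dim\Lie(z)\ge2$.

\emph{Step 2: For each $z\in\ball_\rho$ there is $b_z\in\ball_\rho$ such that $C(z,z',b_z)$ is finite for all $z'$.} If $f(z,0)=0$, then $C(z,z',b)\subset\{z\}$ and we take $b_z=0$. Otherwise $\gamma(s)=\Phi^0_s(z)$ is an analytic curve with nonvanishing velocity on an open interval $I\supset[0,\infty)$. Consider the analytic map
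\[
\omega(s,u)=\dot\gamma(s)\wedge f(\gamma(s),u),\qquad(s,u)\in I\times\real^m.
\]
If it vanished on $I\times\ball_\rho$, it would vanish identically. All fields $f(\cdot,u)$, and hence all their brackets, would then be tangent to a short embedded piece of $\gamma$ through $z$, contradicting Step~1. So we can choose $b=b_z\in\ball_\rho$ with $\omega(\cdot,b)\not\equiv0$.

Suppose that $C(z,z',b)$ contains infinitely many distinct points $\xi_k=\gamma(s_k)$, with $\Phi^b_{s'_k}(\xi_k)=z'$. Along a subsequence, $(s_k,s'_k)\to(s,s')$. The point $\xi=\gamma(s)$ satisfies $\Phi^b_{s'}(\xi)=z'$, so uniqueness of solutions gives $\xi_k=\Phi^b_{s'-s'_k}(\xi)$ for large $k$. As the $\xi_k$ are distinct, $f(\xi,b)\ne0$. The flow-box theorem provides an analytic submersion $\pi$ from a neighborhood of $\xi$ to $\real^{n-1}$ such that $\ker D\pi$ is spanned by $f(\cdot,b)$. Then $\pi(\gamma(s_k))=\pi(\xi)$ for large $k$. The $s_k$ are distinct and converge to $s$, so the analytic function $\pi\circ\gamma$ is constant near $s$. Thus $\omega(\cdot,b)$ vanishes near $s$, and therefore on $I$. This is a contradiction.

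\emph{Step 3: A uniform bound.} The set
\[
\big\{(z,z',b,s,s')\ \big|\ |z|\le\rho,\ |b|\le\rho,\ s,s'\in[0,H],\ z'=\Phi^b_{s'}(\Phi^0_s(z))\big\}
\]
is compact and semianalytic. Its fiber over $(z,z',b)$ is mapped continuously onto $C(z,z',b)$ by $(s,s')\mapsto\Phi^0_s(z)$. When $C(z,z',b)$ is finite, it thus has no more points than the fiber has connected components. By \ref{F:gab}, the finite sets $C(z,z',b)$ with $|z|,|b|\le\rho$ have bounded cardinality. Let $N(\rho)$ be the least positive integer bound. It is nondecreasing in $\rho$.

\emph{Step 4: Perturbations.} Fix $z\in\ball_\rho$ and $z'\in\ball_{2\alpha(\rho)}$. We claim that there is $c(z,z')>0$ such that, with the probe $b_z$, the state $x(0)$ is within $\eta$ of a point of $C(z,z',b_z)$ whenever $|y(0)-z|$, $|y(H)-z'|$, and $\sup_{[-H,H]}w$ are all at most $c(z,z')$. If not, take a sequence of counterexamples along which these three quantities tend to zero and $(-a(0),a(H))\to(s,s')\in[0,H]^2$. By continuous dependence, $x(0)\to\xi=\Phi^0_s(z)$ and $\Phi^{b_z}_{s'}(\xi)=z'$. Hence $\xi\in C(z,z',b_z)$, a contradiction.

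For each $z$, cover $\ball_{2\alpha(\rho)}$ by finitely many open balls with centers $z'$ and radii $c(z,z')$, and let $c(z)$ be the least of these radii. Then cover $\ball_\rho$ by finitely many open balls with centers $z$ and radii $c(z)$. Let $\eps_1$ be the minimum of the latter radii and $\eps_0(\rho)$. Given $y(0)$, take the center $z$ of the first ball that contains it and set $b(y(0))=b_z$. Given $y(H)$, take the center $z'$ of the first ball that contains it in the cover attached to $z$, and set $\Lambda(y(0),y(H))=C(z,z',b_z)$. If there is no such ball, let $\Lambda$ be empty. Under the hypotheses of the proposition, \eqref{eq:G} gives $|y(H)|\le2\alpha(\rho)$, so $z'$ exists and the claim applies. Finally, $\Lambda\subset\ball_{\alpha(\rho)}$ by Lemma~\ref{lem:growth}.
\end{proof}

\subsection{Design of the Event-Triggered Controller}

From here to the end of Section~\ref{sec:unknown} we assume \eqref{eq:rank}. The controller works in \emph{cycles}. A cycle of scale $\rho$ starts at the end of a rest with $|y|\le\rho$, and it \emph{succeeds} if its final reading satisfies $|y|\le\rho/2$. It probes once, runs a predictor from each candidate state, and tries to stabilize these predictors one after another. A wrong trial may push the state outward, so it is interrupted when a reading exceeds a threshold. The bound on the number of candidates is what keeps the total excursion small near the origin.

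Fix $\rho>0$, write $N=N(\rho)$, and define the thresholds
\[
R_1=2\alpha(\rho),\qquad S_i=2\beta_0(2\alpha(R_i),0),\qquad R_{i+1}=2\alpha(S_i).
\]
Since $\beta_0(r,0)\ge r$, we have $\rho\le R_i\le2\alpha(R_i)\le S_i\le R_{i+1}$. The number $S_N$ is nondecreasing in $\rho$. It tends to zero with $\rho$, because $N(\rho)\le N(1)$ for $\rho\le1$. Hence there is $\kappa=\kappa_H\in\Kinf$ with $S_N\le\kappa(\rho)$ for all $\rho$. Choose an integer $T_*\ge H$ such that
\begin{equation}\label{eq:timeout}
\alpha\big(\beta_0(2\alpha(R_N),T_*)\big)\le\rho/4,
\end{equation}
and put $T(\rho)=2H+N(T_*+H+1)$.

By \ref{F:lsw} and Gronwall's inequality there is $\eta\in(0,\rho/8]$ with the following property. If $\dot p=f(p,u)$ and $\dot x=f(x,u)+d$, with $|u|\le\kappa(\rho)$, $|d|\le\eta$, $|p(0)|\le\alpha(\rho)$, and $|x(0)-p(0)|\le\eta$, then
\begin{equation}\label{eq:track}
|x(t)-p(t)|\le\rho/8,\qquad0\le t\le T(\rho).
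\end{equation}
Take $\eps_1$, $b$, and $\Lambda$ from Proposition~\ref{prop:probe} for this $\eta$. The order of these choices is legitimate because $N$ does not depend on $\eta$. With time counted from its start, the cycle proceeds as follows.
\begin{enumerate}[label=\arabic*.]
\item \textbf{Probe.} Apply $b(y(0))$ on $[0,H)$ and rest on $[H,2H)$.
\item \textbf{Prediction.} Write $\Lambda(y(0),y(H))=\{\xi_1,\dots,\xi_q\}$, where $q\le N$. Let $p_i$ solve $\dot p_i=f(p_i,u)$, $p_i(0)=\xi_i$, with the input that the cycle actually applies.
\item \textbf{Trials.} For $i=1,\dots,q$, let $s$ be the current time, which is the end of a rest.
\begin{enumerate}[label=(\alph*)]
\item If $|y(s)|\le\rho/2$ or $|y(s)|>R_i$, end the cycle.
\item Otherwise, if $|p_i(s)|>2\alpha(R_i)$, pass to the next index.
\item Otherwise, apply $u(t)=v_{p_i(s)}(t-s)$ on $[s,s']$, where $s'$ is the first integer $s'\ge s+H$ such that $|y(s')|>S_i$ or $s'=s+T_*$. Hold the value $u(s')$ on $[s',s'+1)$, rest on $[s'+1,s'+1+H)$, and pass to the next index.
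\end{enumerate}
\item End the cycle when no index is left.
\end{enumerate}
The cycle of scale $\rho=0$ consists of a single rest. Every cycle ends with a rest, so the next one can start immediately.

\begin{proposition}\longthmtitle{Properties of a Cycle}\label{prop:cycle}
\begin{enumerate}
\item\label{P:always} Whatever the readings are, a cycle of scale $\rho$ lasts at least $H$ and, if $\rho>0$, at most $T(\rho)$. Its input is bounded by $\kappa(\rho)$, and each input value is held for at least $\min\{1,\delta_0(\kappa(\rho))\}$. For every instant $t$ of the cycle, endpoints included, there is an instant $t'\in[t-3H,t]$ of the cycle with $|y(t')|\le\kappa(\rho)$.
\item\label{P:success} For each $\rho>0$ there is $\eps(\rho)\in(0,\eps_0(\kappa(\rho))]$ such that the following holds. If the delays are $H$-admissible and $w\le\eps(\rho)$ during the cycle and the preceding rest, then $|x|\le\alpha(\kappa(\rho))$ throughout the cycle, and the cycle succeeds. The same conclusion holds for $\rho=0$ if $w\equiv0$.
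\end{enumerate}
\end{proposition}
\begin{proof}
\ref{P:always} The bounds on the duration and the input follow from the construction. In a trial, every piece of $v_{p_i(s)}$ is applied in full except the last, which lasts at least one time unit. Since $|p_i(s)|\le\kappa(\rho)$, this gives the bound on the holding times. For $t\le2H$ take $t'=0$. For $t\in[s,s'+1+H]$ in trial $i$, let $t'$ be the latest instant not exceeding $t$ among $s$ and the integers in $[s+H,s')$. Then $|y(t')|\le S_i$ and $t-t'\le2H+1\le3H$.

\ref{P:success} If $\rho=0$ and $w\equiv0$, the state is zero from $a(0)$ on, and the claim follows. For $\rho>0$, let $\eps(\rho)$ be the minimum of $\eps_1$, $\eta$, and the values of $\eps_0$ at $\rho$, $\kappa(\rho)$, $R_i$, and $S_i$ for $i\le N$. Part~\ref{P:always} and \eqref{eq:G} give $|x|\le\alpha(\kappa(\rho))$ for as long as the solution exists within the cycle. Hence it exists throughout the cycle.

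We next show that $|y(s)|\le R_i$ whenever index $i$ is reached. For $i=1$, \eqref{eq:G} gives $|x|\le\alpha(\rho)$ on $[0,2H]$, so $|y(2H)|\le\alpha(\rho)+\rho\le R_1$. If index $i$ is skipped, the claim passes to $i+1$ because $R_i\le R_{i+1}$. If trial $i$ is executed, then $|u|\le S_i$ on $[s-H,s'+1+H)$. Applying \eqref{eq:G} with the instant $t'<s'$ chosen above gives $|x|\le\alpha(S_i)$ during the closing rest. The next reading is therefore at most $\alpha(S_i)+S_i\le R_{i+1}$ in norm. Consequently, the cycle can end in step 3(a) only by succeeding.

By Proposition~\ref{prop:probe}, $|x(0)-\xi_i|\le\eta$ for some $i$. For this index, \eqref{eq:track} gives $|x-p_i|\le\rho/8$ during the cycle, and hence
\begin{equation}\label{eq:reading}
|y(t)-p_i(a(t))|\le\rho/4\qquad\text{for all }t\ge H\text{ in the cycle}.
\end{equation}
Suppose that the cycle has not already succeeded when it comes to step 3(b) for index $i$. By \eqref{eq:G}, $|x(s)|\le\alpha(R_i)$. Thus $|p_i(s)|\le2\alpha(R_i)$ and the trial is executed. Assumption~\ref{assum}\ref{A:v} gives
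\[
|p_i(t)|+|u(t)|\le\beta_0(2\alpha(R_i),t-s)\le S_i/2,\qquad t\in[s,s'].
\]
Readings at times in $[s+H,s']$ are samples taken in $[s,s']$. By \eqref{eq:reading}, their norms are at most $S_i/2+\rho/4\le S_i$, so $s'=s+T_*$. Lemma~\ref{lem:growth} and \eqref{eq:timeout} now give $|p_i|\le\rho/4$ on $[s',s'+1+H]$. By \eqref{eq:reading}, $|y(s'+1+H)|\le\rho/2$, and the cycle ends there successfully.
\end{proof}

Let $\mathcal C_H$ be the controller that rests once and then runs cycles one after another. The scale of each cycle is the least integer power of two that is not smaller than the norm of the current reading, or zero if that reading is zero. Thus $|y|\le\rho\le2|y|$ at the start of a cycle, and a success at least halves the scale.

For $r>0$, let $\varrho_H(r,t)$ be the largest power of two $\rho\le2r$ such that $\sum_{\rho\le2^k\le2r}T(2^k)\ge t$, and let $\varrho_H(0,t)=0$. This is a decay bound with $\varrho_H(r,0)\ge r$. Consider consecutive cycles that start at time $\tau$ with $|y(\tau)|\le r$ and that all succeed, except possibly the last. Their positive scales strictly decrease. Hence any one of them that contains the instant $t$ has scale
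\begin{equation}\label{eq:scale}
\rho\le\varrho_H(r,t-\tau).
\end{equation}

\subsection{Convergence Analysis for a Known Delay Bound}

\begin{theorem}\longthmtitle{Robust Global Asymptotic Stabilization}\label{thm:robust}
Let Assumption~\ref{assum} and \eqref{eq:rank} hold, and fix $H$. There is $\beta\in\KL$ with the following property. For all $R,\zeta>0$ there is $\eps>0$ such that, under $\mathcal C_H$ and any $H$-admissible delays, $r_0\le R$ and $\sup_tw(t)\le\eps$ imply
\[
|x(t)|+|u_p(t)|\le\beta(r_0,t)+\zeta,\qquad t\ge0.
\]
The inter-event times of these solutions have a positive lower bound that depends only on the plant, $m_2$, $H$, and $R$. In particular, $\mathcal C_H$ solves Problem~\ref{problem}.
\end{theorem}
\begin{proof}
Let $\chi=\alpha\circ\kappa+\kappa$. Choose $\theta\in(0,1]$ with $\chi(\theta)\le\zeta$ and a power of two $\rho_*$ with $2\chi(\rho_*)\le\theta$. Put $\rho^*=\max\{4\alpha(R),1\}$. Take $\eps$ smaller than $\eps(\rho)$ for the finitely many powers of two $\rho\in[\rho_*,\rho^*]$. By Lemma~\ref{lem:growth} and Gronwall's inequality, we can decrease $\eps$ so that both the state on $[0,s_0+H]$ and the reading $y(s_0+H)$ are bounded by $\alpha(r_0)+\theta/4$ whenever $r_0\le R$. That reading is then at most $\max\{2\alpha(r_0),\theta/2\}$ in norm, so the first scale is at most $\rho^*$.

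A cycle of scale $\rho\in[\rho_*,\rho^*]$ succeeds and satisfies $|x|+|u|\le\chi(\rho)$. For a cycle of scale less than $\rho_*$, use Proposition~\ref{prop:cycle}\ref{P:always} and \eqref{eq:G} with $r=\kappa(\rho_*)$. They bound both $|x|+|u|$ and the final reading by $\chi(\rho_*)$, so the next scale is at most $\theta$. It follows that all cycles succeed while the scale exceeds $\theta$, and that once the scale is at most $\theta$ it remains so. If the first scale exceeds $\theta$, then $|y(s_0+H)|\le2\alpha(r_0)$. Using \eqref{eq:scale} and $s_0+H\le2H$, we obtain
\[
|x(t)|+|u(t)|\le\chi\big(\varrho_H(2\alpha(r_0),(t-2H)_+)\big)+\chi(\theta).
\]
This also holds before the first cycle, where $|x|+|u|\le\alpha(r_0)+r_0+\theta/4$. The first term is a decay bound that does not depend on $R$ or $\zeta$, and we let $\beta$ be a $\KL$ majorant of it. Each input value is held for at least $\min\{1,\delta_0(\kappa(\rho^*))\}$. When $w\equiv0$, letting $\zeta\to0$ gives \eqref{eq:gas}.
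\end{proof}

\subsection{Unknown Delay Bound}\label{sec:unknown}

Without perturbations, a failed cycle proves that the assumed bound is too small. Accordingly, let $\mathcal C_\infty$ be the controller that operates in epochs $j=1,2,\dots$. In epoch $j$ it runs $\mathcal C_j$, beginning with a rest of length $j$. If a cycle fails, epoch $j+1$ begins. The difficulty is that a wrong guess can go undetected for an arbitrarily long time, whereas \eqref{eq:gas} has to be uniform.

\begin{theorem}\longthmtitle{One Controller for All Bounded Sensing Delays}\label{thm:universal}
Let Assumption~\ref{assum} and \eqref{eq:rank} hold. The controller $\mathcal C_\infty$, which does not depend on $H$, solves Problem~\ref{problem} for every $H$. The functions $\beta$ and $\delta$ may depend on $H$.
\end{theorem}
\begin{proof}
Let $w\equiv0$ and let the delays be $H$-admissible, with $H$ an integer. Solutions exist for all time by forward completeness. By Proposition~\ref{prop:cycle}\ref{P:success}, epoch $H$ never ends if it is reached. Put $\tau_0=s_0$, and let $\tau_j$ be the end of epoch $j$, with $\tau_j=\infty$ if that epoch is never completed. Thus $\tau_H=\infty$. We construct decay bounds $g_0\le\dots\le g_H$, independent of the initial condition and of the $H$-admissible delays, such that $g_j(r_0,t)$ bounds $|x(t)|$ for $t\le\tau_j$ and $|u(t)|$ for $t<\tau_j$.

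By Lemma~\ref{lem:growth} we may take $g_0(r,t)=\alpha_H(r)e^{H-t}$. Given $g_{j-1}$, with $j\le H$, define the decay bounds
\begin{align*}
\hat g(r,t)&=\alpha_H\big(g_{j-1}(r,(t-2H)_+)\big),\\
\hat\varrho(r,t)&=\max\big\{\varrho_j(\hat g(r,t/2),0),\ \varrho_j(\hat g(r,0),t/2)\big\},\\
\tilde g(r,t)&=\max\big\{\hat g(r,t),\ \kappa_j(\hat\varrho(r,t))\big\},\\
g_j(r,t)&=\alpha_H\big(\tilde g(r,(t-4H)_+)\big).
\end{align*}
They satisfy $g_{j-1}\le\hat g\le\tilde g\le g_j$, so there is nothing to prove if $\tau_{j-1}=\infty$. Otherwise the first cycle of epoch $j$ starts at $\tau=\tau_{j-1}+j$. Applying Lemma~\ref{lem:growth} to the opening rest gives
\[
|x(t)|\le\alpha_H\big(g_{j-1}(r_0,(t-H)_+)\big),\qquad t\le\tau.
\]
Hence $\hat g(r_0,t)$ bounds $|x(t)|$ for $t\le\tau$ and $|u(t)|$ for $t<\tau$. Since $a(\tau)\ge\tau-H$, we also have $|y(\tau)|\le\hat g(r_0,\tau)$.

Now let $t$ belong to a cycle of epoch $j$ with scale $\rho$. All earlier cycles of this epoch succeeded, so \eqref{eq:scale} gives
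\[
\rho\le\varrho_j(\hat g(r_0,\tau),t-\tau)\le\hat\varrho(r_0,t).
\]
The second inequality holds because $\tau\ge t/2$ or $t-\tau\ge t/2$. Proposition~\ref{prop:cycle}\ref{P:always}, with $j$ in place of $H$, applies even if the guess $j$ is wrong. It shows first that $|u(t)|\le\tilde g(r_0,t)$ for all $t<\tau_j$. It also provides $t'\in[t-3j,t]$ with $|x(a(t'))|=|y(t')|\le\kappa_j(\rho)\le\tilde g(r_0,t)$. Since $a(t')\ge(t-4H)_+$, Lemma~\ref{lem:growth} on $[a(t'),t]$ gives $|x(t)|\le g_j(r_0,t)$. This completes the induction.

Thus \eqref{eq:gas} holds with a $\KL$ majorant of $2g_H$. Every cycle that is run has $\kappa_j(\rho)\le g_H(r_0,0)$, so the inter-event times are at least $m_2\min\{1,\delta_0(g_H(r_0,0))\}$.
\end{proof}

\subsection{Necessity of the Rank Condition}\label{sec:converse}

If \eqref{eq:rank} fails, the state can be confined to a curve, where a difference in position looks like a difference in sampling time. The next proof tracks an interval of indistinguishable states. This is the method of data-rate lower bounds, and the result is a nonlinear counterpart of the scalar limitation of \citet{OWYH18}. We return to the notation of Section~\ref{sec:problem}.

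\begin{proposition}\longthmtitle{Obstruction on an Invariant Curve}\label{prop:converse}
Let Assumption~\ref{assum} hold, let $\dim\Lie(0)\le1$, and let $A$ have an eigenvalue $\lambda$ with positive real part. Then $\lambda$ is real, and for $H>M_0+2\ln(3)/\lambda$ no causal controller achieves \eqref{eq:gas} for all $H$-admissible delays. This holds even if the controller knows $\phi$ and $H$ and may use any measurable locally bounded input, and the samples arrive periodically and in order.
\end{proposition}
\begin{proof}
\emph{Step 1: The unstable direction is tangent to the leaf of the origin.} Let $\ell=\dim\Lie(0)\in\{0,1\}$. By \ref{F:nagano} there are local coordinates $(\xi,z)\in\real^\ell\times\real^{n-\ell}$, centered at the origin, in which all fields $f(\cdot,u)$ are tangent to $\{z=0\}$. The unperturbed plant takes the form
\[
\dot\xi=g(\xi,z,u_p),\qquad\dot z=G(\xi,z,u_p)z,
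\]
with $G$ continuous. In these coordinates $A$ is block triangular, with diagonal blocks $\partial_\xi g(0)$ and $G_0=G(0)$.

Suppose that $G_0$ has an eigenvalue with positive real part. Choose $\mu>0$ so that $G_0-\mu I$ has such an eigenvalue and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric matrix $P$ with a positive eigenvalue such that $(G_0-\mu I)^\top P+P(G_0-\mu I)$ is positive definite. Then $V=z^\top Pz$ satisfies $\dot V\ge2\mu V$ while the state and input are small. Take a sufficiently small initial state $p$ with $V>0$. Under $v_p$ the state and input stay small, while $V$ grows without bound. This is a contradiction. Hence $\ell=1$ and $\lambda=\partial_\xi g(0)>0$.

\emph{Step 2: Indistinguishable solutions.} Let $h=(H-M_0)/2$, and choose $\lambda'<\lambda$ with $Q=e^{\lambda'h}>3$. There is $c>0$ such that $\partial_\xi g(\xi,0,u)\ge\lambda'$ for $|\xi|,|u|\le c$. Consider sensing patterns in which sample $k\ge1$ is taken in the open interval $((k-1)h,kh)$, arrives at $kh$, and is the value of $y$ on $[kh,(k+1)h)$. All of them are $H$-admissible. Suppose that some controller achieves \eqref{eq:gas}. Then there is a bounded open interval $I_0\ni0$ such that every solution with $\xi(0)\in I_0$, $z(0)=0$, and zero initial input satisfies $z=0$ and $|\xi|,|u_p|\le c$ for all time, under every such pattern.

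We construct open intervals $I_k$ and numbers $c_k$ with the following property: each point of $I_k$ equals $\xi(kh)$ for one of these solutions whose first $k$ samples have $\xi$-coordinates $c_1,\dots,c_k$. Suppose that this holds for $k$. By causality, all the corresponding solutions have the same plant input on $[kh,(k+1)h)$. The flow over this interval defines a continuous map $F$ on $I_k$ with $F(\xi')-F(\xi)\ge Q(\xi'-\xi)$ for $\xi'>\xi$. Therefore $F(I_k)\setminus\overline{I_k}$ consists of at most two open intervals of total length at least $(Q-1)|I_k|$. Let $I_{k+1}$ be the longer one, and let $c_{k+1}$ be the endpoint of $I_k$ on the same side. Each solution that goes from $I_k$ to $I_{k+1}$ crosses $c_{k+1}$ at some time in $(kh,(k+1)h)$. Take its next sample at that time. This does not affect the solution up to $(k+1)h$, and it completes the induction.

We obtain $|I_k|\ge((Q-1)/2)^k|I_0|\to\infty$, which contradicts $I_k\subset[-c,c]$.
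\end{proof}

\begin{theorem}\longthmtitle{When Time Stamps Are Unnecessary}\label{thm:iff}
Let Assumption~\ref{assum} hold and let $A$ have an eigenvalue with positive real part. For any actuation delay as in Section~\ref{sec:problem}, the following are equivalent:
\begin{enumerate}
\item $\dim\Lie(0)\ge2$;
\item a single event-triggered controller solves Problem~\ref{problem} for every $H$;
\item for every $H$, some causal controller achieves an estimate \eqref{eq:gas} for all $H$-admissible delays.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:universal} shows that (i) implies (ii), and (ii) clearly implies (iii). Proposition~\ref{prop:converse} shows that (iii) implies (i).
\end{proof}

\section{The Linear Case}\label{sec:linear}

Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable. Assumption~\ref{assum} holds, since a stabilizing linear feedback can be sampled with a small fixed period. The space $\Lie(0)$ is the controllable subspace, so \eqref{eq:rank} is equivalent to $\rank[B\ \ AB]\ge2$. Scale invariance now makes the robustness global.

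\begin{theorem}\longthmtitle{Exponential Input-to-State Stabilization}\label{thm:linear}
Let $(A,B)$ be stabilizable. Suppose that $\rank[B\ \ AB]\ge2$, or that $A$ has no eigenvalue with positive real part. Then for every $H$ there are an event-triggered controller and constants $c,\mu,\delta>0$ such that
\begin{equation}\label{eq:iss}
|x(t)|+|u_p(t)|\le ce^{-\mu t}r_0+c\sup_{0\le s\le t}e^{-\mu(t-s)}w(s),\qquad t\ge0,
\end{equation}
and $t_{k+1}-t_k\ge\delta$, for all initial conditions, all perturbations, and all $H$-admissible delays. If neither condition holds, then Problem~\ref{problem} has no solution for large $H$.
\end{theorem}
\begin{proof}
The last statement follows from Proposition~\ref{prop:converse}. Suppose that $\rank[B\ \ AB]\ge2$. Modify $\mathcal C_H$ so that, at scale $\rho>0$, it runs the cycle of scale $1$ on the readings $y/\rho$ and multiplies the resulting input by $\rho$. By linearity, every cycle lasts at most $T=T(1)$, holds each input value for a time bounded below independently of $\rho$, and succeeds if $w\le\eps(1)\rho$. The bounds on the input and the readings in Proposition~\ref{prop:cycle}\ref{P:always} hold with $\kappa(1)\rho$ in place of $\kappa(\rho)$.

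Let cycle $k\ge0$ occupy $[\tau_k,\tau_{k+1}]$ and have scale $\rho_k$, and put $w_k=\sup_{[\tau_k-H,\tau_{k+1}]}w$. The constants $c_i$ below depend only on the plant and $H$. Proposition~\ref{prop:cycle}\ref{P:always} and the linear growth of $f$ give, for perturbations of any size,
\begin{equation}\label{eq:lincycle}
|x(t)|+|u(t)|\le c_1\Big(\rho_k+\sup_{[\tau_k-H,t]}w\Big),\qquad t\in[\tau_k,\tau_{k+1}).
\end{equation}
The final reading is a sample taken within the cycle, so $\rho_{k+1}\le c_2(\rho_k+w_k)$. If $w_k\le\eps(1)\rho_k$, the cycle succeeds. Otherwise $\rho_k<w_k/\eps(1)$. In both cases
\[
\rho_{k+1}\le\max\{\rho_k/2,\ c_3w_k\}.
\]
Put $\mu=\ln(2)/T$ and $W(t)=\sup_{0\le s\le t}e^{\mu s}w(s)$. Since $\tau_{k+1}-\tau_k\le T$,
\[
e^{\mu\tau_{k+1}}\rho_{k+1}\le\max\{e^{\mu\tau_k}\rho_k,\ c_4W(\tau_{k+1})\}.
\]
For $t<\tau_0\le2H$ we have $|x(t)|+|u(t)|\le c_5(r_0+W(t))$, and likewise $\rho_0\le c_5(r_0+W(\tau_0))$. By induction, $e^{\mu\tau_k}\rho_k\le c_6(r_0+W(\tau_k))$. Substituting in \eqref{eq:lincycle} gives \eqref{eq:iss}.

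It remains to treat the case where $\rank[B\ \ AB]\le1$ and no eigenvalue has positive real part. If $A$ is Hurwitz, take $u=0$. Otherwise the controllable subspace is a line, its eigenvalue is $0$, and all other eigenvalues have negative real part. Choose $l$ and $b$ with $l^\top A=0$ and $l^\top Bb=1$. As in act-and-wait control of an integrator \citep{Ins06,ZFW26}, repeat the following: rest, read $y$, and apply $-b\,l^\top y$ for one time unit. Since $\frac{d}{dt}l^\top x=l^\top Bu+l^\top d$, at the end of each period $|l^\top x|$ is at most a constant times the supremum of $w$ over that period. Thus $l^\top x$ and $u$ satisfy an estimate of the form \eqref{eq:iss}. So do the remaining modes, which form a Hurwitz system driven by $u$ and $d$.
\end{proof}

\begin{corollary}\longthmtitle{Both Delays Unknown}\label{cor:drift}
Let $(A,B)$ be stabilizable and satisfy one of the two conditions of Theorem~\ref{thm:linear}. For every $H$ there are $\theta>0$ and an event-triggered controller, independent of $\phi$ and $\psi$, that globally exponentially stabilizes the unperturbed plant for all $H$-admissible delays with $|\dot\sigma-1|\le\theta$. Its inter-event times have a uniform positive lower bound.
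\end{corollary}
\begin{proof}
Run the controller of Theorem~\ref{thm:linear} for the bound $2H$ on its own clock, and put $\theta=\min\{1/2,1/(2c)\}$. The signal $X(t)=x(\sigma(t))$, $t\ge\phi(0)$, satisfies $\dot X=AX+Bu+d$ with $d=(\dot\sigma-1)(AX+Bu)$, where $u$ is the output of the controller. Its readings are $y(t)=X(\phi(\psi(t)))$. Since $\dot\phi\le2$, this is the model \eqref{eq:reduced} with bound $2H$ and time origin $\phi(0)$. Divide $\theta$ by $1+|A|+|B|$, so that $|d|\le(|X|+|u|)/(2c)$. Multiplying \eqref{eq:iss} by the exponential weight and taking suprema over bounded intervals, we can absorb the perturbation term into the left side. This gives $|X(t)|+|u(t)|\le2ce^{-\mu(t-\phi(0))}r_0$. Exponential decay of $x$ and $u_p$ follows because $\dot\phi\ge2/3$.
\end{proof}

\begin{remark}\longthmtitle{The coordinates must share their delay}
Suppose that each coordinate of $x$ has its own unknown delay and that $Av=\lambda v$ for some $\lambda>0$ and $v\ne0$. Repeat Step~2 of the proof of Proposition~\ref{prop:converse} for a segment of states parallel to $v$. Under a common input, the segment stays parallel to $v$ and is stretched by $Q=e^{\lambda h}$ in each period. Making the samples of one coordinate agree retains a subsegment of relative length at least $(Q-1)/(2Q)$. After doing this for all coordinates in turn, the length has been multiplied by at least $Q((Q-1)/(2Q))^n$, which exceeds one for large $h$. So in this setting no causal controller tolerates large delay bounds, whatever the rank.
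\end{remark}

\section{Examples}\label{sec:examples}

The first example has explicit candidate states. The second revisits the benchmark of \citet{NTC20}. The third shows that the linearization alone does not decide the question.

\begin{example}\longthmtitle{Inverted Pendulum}
Let $\dot x_1=x_2$ and $\dot x_2=\sin x_1+u$. The globally Lipschitz feedback $-\sin x_1-x_1-x_2$ gives a stable linear closed loop, so Assumption~\ref{assum} holds. The linearization is controllable, so \eqref{eq:rank} holds. Put $E(x)=x_2^2/2+\cos x_1$. Under a constant input $b$, the quantity $E(x)-bx_1$ is conserved. For any probe $b\ne0$, the unperturbed readings therefore give
\[
x_1(0)=y_1(H)+\frac{E(y(0))-E(y(H))}{b},\qquad
x_2(0)=\pm\sqrt{2\big(E(y(0))-\cos x_1(0)\big)}.
\]
There are at most two candidates, however large $H$ is, and the sampling instants do not appear in the formulas.
\end{example}

\begin{example}\longthmtitle{Global Robustness for a Nonlinear Plant}
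\citet[Ex.~6.2]{NTC20} consider $\dot x_1=x_1+x_2$, $\dot x_2=\tanh x_1+x_2+u$, which satisfies Assumption~\ref{assum}. With time stamps, they observe in simulation that bounded disturbances cause neither instability nor Zeno behavior. We show that \eqref{eq:iss}, with a uniform positive inter-event time, can be achieved for this plant for every $H$ without time stamps.

Replacing $\tanh x_1$ by $0$ or by $x_1$ gives two controllable linear plants; in particular, \eqref{eq:rank} holds. At large scales, use the scaled cycles of the first linear plant and regard $\tanh x_1$ as an additional disturbance of size at most one. At small scales, use those of the second. The estimate \eqref{eq:lincycle} needs only linear growth, and Gronwall's inequality extends it, with $w_k$ in place of the supremum, to the preceding rest. Hence the additional disturbance $\tanh x_1-x_1$ is $O(\rho^3)$ when $w\le\rho$. At the finitely many remaining scales, use the cycles of Section~\ref{sec:design}. Across all scales, the durations are bounded above, the holding times are bounded below, the bounds in Proposition~\ref{prop:cycle}\ref{P:always} are linear in $\rho$, and a cycle succeeds when $w/\rho$ is below a fixed constant. These properties and the linear growth of $f$ are all that the proof of Theorem~\ref{thm:linear} uses.
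\end{example}

\begin{example}\longthmtitle{Same Linearization, Different Answers}
Let $\dot x_1=x_1+u$ and $\dot x_2=-x_2+kx_1^2$, with no actuation delay. Fast periodic sampling of $u=-2x_1$ verifies Assumption~\ref{assum} for every $k\in\real$. If $k=0$, then $\dim\Lie(0)=1$ and no causal controller works for $H>2\ln3$. If $k\ne0$, bracketing the drift twice with the input field $(1,0)$ gives $(0,2k)$. Then \eqref{eq:rank} holds, and $\mathcal C_\infty$ works for every $H$.
\end{example}

\section{Conclusions and Future Work}

We have studied analytic, forward complete plants that are stabilizable with a dwell time, under full-state measurements and an actuation delay known up to a constant. If the Lie rank at the origin is at least two, a bounded sensing delay can be compensated for with no knowledge of its value, its variation, or its bound. For exponentially unstable plants this condition is exact. With a known bound, the design tolerates disturbances and noise, semiglobally in general and globally for linear plants. The transients of our controllers may be very large, and it would be useful to determine how much performance is necessarily lost without time stamps. Other open questions concern output feedback, plants that are only smooth, unbounded delays, robustness when the bound is unknown, and nonlinear plants of rank at most one that are not exponentially unstable.

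\end{document}
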